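# Oracle Concordance Survives Ensembling Only for Gaussian Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Fidelity-Concordance Steering (FiCS) tests each reward guide by the feasibility of its top-ranked candidates, then selects candidates with a combination of the guides. We ask when the combination inherits what its members were tested for. Call FiCS *safe* if guides that all beat random selection never combine into a score that is worse than random selection. For linear guides and noisy linear oracles on an embedding of dimension at least three, with finite variance and no mass on hyperplanes, we determine exactly when this holds. With $K$ guides, top fraction $\alpha<1/2$, inverse temperature $\gamma$ and uncertainty penalty $\lambda$, FiCS is safe if and only if the embedding is Gaussian and $\lambda^2(K-1)e^{\gamma(1-\alpha)}\le1$. Every non-Gaussian embedding admits two arbitrarily well correlated guides that both beat random selection while their average loses to it. The main step is a new characterization of the normal law: it suffices that, in each direction, one tail event of fixed probability $\alpha\neq1/2$ be independent of some complementary projection.

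A generative model proposes far more designs than a laboratory can assay, so a cheap score decides which ones are made. FiCS (Anonymous, 2026) builds this score from an ensemble of reward guides. A few oracle evaluations estimate the *concordance* of each guide, which is the feasible fraction of its top-$\alpha$ candidates. The guides are averaged with softmax weights, and a multiple of their disagreement is subtracted.

The existing analysis shows that the estimated concordances, weights and scores approach their population values. It leaves open whether the population score selects feasible candidates. Concordance is measured on the tails of the individual guides, whereas the selected designs come from the tail of their combination, which may lie elsewhere.

We study this gap in the model suggested by the renin experiment of Anonymous (2026), where the guides and the oracle are linear heads on a shared embedding. The model is favorable to FiCS, since a single guide can rank the candidates optimally. Even so, the answer depends on the distribution of the embedding.

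The contributions are these:

1. Averaging preserves better-than-random concordance for Gaussian embeddings and for no others, even if the guides are required to be nearly identical.
2. We find the exact safe region of FiCS, including the threshold for the uncertainty penalty.
3. We characterize Gaussian vectors by the independence of one bit per direction, without assuming a density or any symmetry.
4. We deduce a result on changing the selection level, and a dimension-free robust version for log-concave embeddings.

# 1. Background

**Setup and Notation.** The embedding of a random candidate is a vector $X\in\mathbb R^d$. Throughout we assume

$$d\ge3,\qquad \mathbb E|X|^2<\infty,\qquad \mathbb P(X\in H)=0\ \text{ for every affine hyperplane }H. \tag{1}$$

The last condition says that linear scores have no ties. Unless stated otherwise, $\alpha\in(0,1/2)$ is fixed. For $\theta\ne0$, choose $\tau(\theta)$ so that

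$$T_\theta=\{\theta\cdot X\ge\tau(\theta)\}$$

has probability $\alpha$. This event is unique up to null sets.

A *linear oracle* declares $x$ feasible with probability $g(x)=\psi(u\cdot x)$, where $u\neq0$ and $\psi:\mathbb R\to[0,1]$ is nondecreasing. Thresholding $u\cdot x$ plus independent noise gives such an oracle. The *base rate* and the *concordance* of a direction $\theta$ are

$$\rho=\mathbb E\,g(X),\qquad A(\theta)=\mathbb E[g(X)\mid T_\theta].$$

A *guide* is a function $f(x)=\ell(\theta\cdot x+b)$ with $\theta\ne0$. Here $\ell$ is a fixed $C^1$ link with $\ell'>0$, such as the identity or the sigmoid. The concordance of this guide is $A(\theta)$.

## 1.1. Related Work

For convex losses, an average of predictors does at least as well as its members do on average (Krogh & Vedelsby, 1995). Precision in a tail is not a convex loss. Gaussian and elliptical designs are known to make linear fits recover the direction of a single-index model (Li & Duan, 1989), and the positive half of our theory is in that spirit. It is also well known that mean minus standard deviation need not be monotone (see Ogryczak & Ruszczyński, 1999). The factor $K-1$ in our threshold is the one in the inequality of Samuelson (1968).

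The negative half belongs with characterizations of the normal law. The Kac–Bernstein theorem (see Bryc, 1995) and its extensions (Berk, 1986; Courtade, 2024) assume full independence of linear forms or projections. The closest statement to ours is due to Stadje (1987): a vector is Gaussian if every $\theta\cdot X$ is independent of the projection onto $\theta^\perp$. Under (1), Theorem 3.3 replaces $\theta\cdot X$ by a single indicator and lets the complementary projection depend arbitrarily on $\theta$. It does not subsume the Bernstein-type theorems, which need only finitely many directions.

Earlier results based on one conditional statistic reach a weaker conclusion or assume more structure. Linear conditional means give only ellipticity (Hardin, 1982; Eaton, 1986). Bryc (1988) identifies the Gaussian from a conditional moment, assuming rotation invariance. Barnes et al. (2023) identify it from a linear conditional median, assuming Gaussian observation noise.

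Our proof passes through the centroids of the tails $T_\theta$, which trace the zonoid regions of Koshevoy & Mosler (1997). For uniform measures, asking that these centroids form a sphere is Ulam's floating body problem, which has non-spherical solutions at $\alpha=1/2$ (Ryabogin, 2022). We use second moments of the tails to go beyond the information in the centroids.

# 2. Concordance Transfer

Given guides $f_1,\dots,f_K$ with concordances $A_1,\dots,A_K$, the population FiCS score without the optional support penalty is

$$S=\bar f_\varphi-\lambda\sigma_\varphi,\qquad \varphi_k=\frac{e^{\gamma A_k}}{\sum_je^{\gamma A_j}},\qquad \bar f_\varphi=\sum_k\varphi_kf_k,\qquad \sigma_\varphi^2=\sum_k\varphi_k(f_k-\bar f_\varphi)^2 .$$

FiCS selects the top fraction $\beta\in(0,1)$ of candidates under $S$, breaking ties at random. The level $\beta$ need not equal $\alpha$.

**Definition 2.1** (Safety). FiCS is *safe* for $X$ if, for every linear oracle and all guides with $A_1,\dots,A_K>\rho$, the selected candidates have feasibility rate at least $\rho$.

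Safety is a weak requirement: the weights are exact, every guide is useful, and the combination only has to match random selection. We show that it forces Gaussianity in three stages.

1. **From ensembles to independence.** Unless some oracle favors both $\theta$ and $-\theta$, the tail $T_\theta$ is independent of a hyperplane of linear forms.
2. **From independence to geometry.** If this holds for all $\theta$, then after an affine change of coordinates the boundaries of all the tails are tangent to one sphere.
3. **From geometry to the normal law.** The independence conditions then become a convolution equation for the squared distance to an axis, and that equation determines the law.

# 3. Theoretical Analysis

The first result concerns plain averaging, that is, the identity link with $\lambda=0$. All proofs are in Appendix A.

**Theorem 3.1** (Averaging dichotomy).

*(a) Let $X$ be Gaussian. For every linear oracle, if $A(\theta_k)>\rho$ for all $k$, then every convex combination $\bar\theta$ of the $\theta_k$ satisfies $A(\bar\theta)\ge\min_kA(\theta_k)$.*

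*(b) Let $X$ be non-Gaussian. For every $\delta>0$ there are a linear oracle and directions $\theta_1,\theta_2$ with $\operatorname{Corr}(\theta_1\cdot X,\theta_2\cdot X)>1-\delta$ such that*

$$\min\{A(\theta_1),A(\theta_2)\}>\rho>A\Big(\frac{\theta_1+\theta_2}2\Big).$$

Neither the oracle weights nor the uncertainty penalty repairs this failure. A large penalty also breaks the Gaussian case.

**Theorem 3.2** (Exact safe region). *Let $K\ge2$, $\gamma>0$, $\lambda\ge0$ and $\beta\in(0,1)$. FiCS is safe for $X$ if and only if*

$$X\text{ is Gaussian}\qquad\text{and}\qquad\lambda^2(K-1)\,e^{\gamma(1-\alpha)}\le1 .$$

*If $X$ is not Gaussian, there is a linear oracle for which guides with $A_1,\dots,A_K>\rho$ bring the feasibility rate arbitrarily close to the minimum over all selections of a fraction $\beta$.*

Both theorems rest on the following statement, which involves no oracle.

**Theorem 3.3** (One-bit characterization of Gaussian vectors). *Assume (1) and fix $\alpha\in(0,1)$ with $\alpha\ne1/2$. Suppose that for every $\theta\neq0$ there is a subspace $V_\theta$ of dimension $d-1$ such that $T_\theta$ is independent of $v\cdot X$ for each $v\in V_\theta$. Then $X$ is Gaussian.*

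Conversely, every nondegenerate Gaussian vector has this property. The value $1/2$ must be excluded, because for any spherically symmetric law the sign of $\theta\cdot X$ is independent of the projection onto $\theta^\perp$.

FiCS calibrates at one level and may select at a stricter one. For Gaussian embeddings, a guide that beats the base rate at one level does so at all levels. Every other embedding violates this, even with a single guide and a noiseless oracle.

**Corollary 3.4** (Changing the selection level). *Let $X$ be non-Gaussian and let $p\in(0,1/2)$. There are a half-space $F$ with $\mathbb P(X\in F)\in\{p,1-p\}$, a direction $\theta$ and thresholds $y_1<y_2$ such that*

$$\mathbb P(X\in F\mid\theta\cdot X\ge y_1)>\mathbb P(X\in F)>\mathbb P(X\in F\mid\theta\cdot X\ge y_2).$$

Finally, the failure does not fade as the dimension grows. Define

$$\Delta(X)=\sup\ \min\{A(\theta_1)-\rho,\ A(\theta_2)-\rho,\ \rho-A(\theta_1+\theta_2)\},$$

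where the supremum is over linear oracles and directions with $\theta_1+\theta_2\ne0$. Let $d_G(X)$ be the largest Kolmogorov distance between a marginal $\theta\cdot X$ with $|\theta|=1$ and the standard normal law.

**Corollary 3.5** (Dimension-free robustness). *Let $X_n$ be isotropic log-concave vectors in any dimensions $d_n\ge3$. Then $\Delta(X_n)\to0$ if and only if $d_G(X_n)\to0$.*

# 4. Worked Examples

**Normalized Embeddings.** Let $X$ be uniform on the unit sphere of $\mathbb R^3$ and let $\alpha=\beta=0.1$. Each tail is a cap of angular radius $a=\arccos0.8$. Declare the cap $\{x_3\ge0.8\}$ infeasible and everything else feasible. The directions $(\pm24,0,7)$ make an angle $2a$ with the pole, so both have concordance $1$. They receive equal weights for every $\gamma$, and their average points at the pole. With the identity link and $\lambda=0$, every selected candidate is infeasible.

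**The Renin Hyperparameters.** Anonymous (2026) use $K=30$, $\gamma=10$ and $\alpha=5/30$. Even for a Gaussian embedding, safety at these values requires $\lambda\le(29e^{25/3})^{-1/2}\approx0.0029$. This is a worst-case statement over guides and does not contradict the reported gains.

# 5. Discussion

Testing the members of an ensemble does not certify their combination, even in a well-specified linear model with unlimited oracle data. Outside the region in Theorem 3.2, a guarantee needs more information than that each guide beats the base rate. Spending part of the oracle budget on the tail of the final score is one way to obtain it.

Our results use one law for both calibration and selection, and assumption (1) excludes discrete embeddings. Two questions remain open. We do not know whether Theorem 3.3 holds for $d=2$. We also do not know whether the oracle in Theorem 3.1(b) can always be taken noiseless, as it is in Corollary 3.4 and in the spherical example.

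# A. Theoretical Results and Proofs

## A.1. Preliminaries

We use two classical theorems.

**Birkhoff–James theorem** (Birkhoff, 1935; James, 1947). *Let $N$ be a norm on $\mathbb R^d$ with $d\ge3$. Write $\theta\perp_Nu$ if $N(\theta+tu)\ge N(\theta)$ for all real $t$. If this relation is symmetric, then $N$ comes from an inner product.*

**Lau–Rao theorem** (Lau & Rao, 1982). *Let $\nu$ be a finite, absolutely continuous measure on $(0,\infty)$. Let $Q\ge0$ be locally integrable on $[0,\infty)$ and not a.e. zero. If $Q(s)=\int Q(s+y)\,\nu(dy)$ for a.e. $s\geq0$, then $Q(s)=Ce^{-\kappa s}$ a.e., where $\int e^{-\kappa y}\nu(dy)=1$.*

Put

$$h_\theta=\mathbf 1_{T_\theta}-\alpha,\qquad m(\theta)=\mathbb E[Xh_\theta],\qquad N(\theta)=\theta\cdot m(\theta),\qquad N(0)=0 .$$

For a given oracle, put $D(\theta)=\mathbb E[g(X)h_\theta]=\alpha(A(\theta)-\rho)$.

**Lemma A.1** (Basic properties of tails).

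*(i) The function $\tau$ is locally bounded, and $\theta\mapsto h_\theta$ is continuous in probability.*

*(ii) The function $N$ is sublinear. Away from the origin it is positive and $C^1$, with $\nabla N=m$.*

*(iii) For an oracle with direction $u$ and for $\theta\notin\mathbb Ru$, the function $t\mapsto D(\theta+tu)$ is nondecreasing.*

*Proof.* (i) Markov's inequality gives $|\tau(\theta)|\le|\theta|\,\mathbb E|X|/\alpha$. If $\theta_n\to\theta$, every subsequence has a further subsequence along which $\tau(\theta_n)$ converges to some $t$. By (1), the indicators then converge a.s. to that of $\{\theta\cdot X\ge t\}$. This event has probability $\alpha$, so it is $T_\theta$.

(ii) The event $T_\theta$ maximizes $\theta\cdot\mathbb E[X(\mathbf 1_E-\alpha)]$ among events $E$ of probability $\alpha$. Hence $N$ is sublinear with subgradient $m$. By (i), $m$ is continuous, so it is the gradient. Also $N(\theta)=\mathbb E[(\theta\cdot X-\tau(\theta))h_\theta]>0$.

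(iii) Let $t<t'$, with tails $T,T'$ and thresholds $\tau,\tau'$. Put $c=(\tau'-\tau)/(t'-t)$. Then $u\cdot X>c$ on $T'\setminus T$ and $u\cdot X<c$ on $T\setminus T'$. The increment of $D$ is therefore

$$\mathbb E\big[(\psi(u\cdot X)-\psi(c))(\mathbf 1_{T'}-\mathbf 1_T)\big]\ge0. \qquad\square$$

## A.2. Proof of Theorem 3.3

Passing to complements, we may assume $\alpha<1/2$. The hypothesis is invariant under invertible affine maps. Independence implies zero correlation, so $V_\theta=m(\theta)^\perp$. By the Cramér–Wold theorem, $T_\theta$ is independent of the whole family $(v\cdot X)_{v\in V_\theta}$.

**Step 1: $N$ is a Euclidean norm.** We first show that, for nonzero $\theta$ and $u$,

$$\theta\cdot m(u)=0\quad\Longrightarrow\quad u\cdot m(\theta)=0. \tag{2}$$

Suppose $\theta\cdot m(u)=0$. Since $u\cdot m(u)>0$, we have $\theta\notin\mathbb Ru$. Choose $t$ to minimize $N(\theta+tu)$ and put $\theta'=\theta+tu$. Then $u\cdot m(\theta')=0$, so $T_{\theta'}$ is independent of $u\cdot X$ and hence of $T_u$. The event

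$$E=\{\theta\cdot X+t\,\tau(u)\ge\tau(\theta')\}$$

is also independent of $T_u$, because $\theta\in V_u$. Thus $h_u(\mathbf 1_{T_{\theta'}}-\mathbf 1_E)$ has mean zero.

If $t\ge0$, then $\mathbf 1_{T_{\theta'}}\ge\mathbf 1_E$ on $T_u$, and the reverse inequality holds off $T_u$. So this product is nonnegative. If $t\le0$, it is likewise nonpositive. As $h_u$ never vanishes, $T_{\theta'}=E$ a.s. Then $\mathbb P(E)=\alpha$, so $E=T_\theta$ a.s. and $m(\theta)=m(\theta')$. This proves (2).

Applying (2) twice, $u\cdot m(\theta)=0$ implies $(-\theta)\cdot m(u)=0$, which implies $u\cdot m(-\theta)=0$. So $m(-\theta)$ is parallel to $m(\theta)$. Taking inner products with $\theta$ gives

$$\frac{m(-\theta)}{N(-\theta)}=-\frac{m(\theta)}{N(\theta)} .$$

The odd function $\log N(\theta)-\log N(-\theta)$ therefore has zero gradient on the connected set $\mathbb R^d\setminus\{0\}$, and so it vanishes. Hence $N$ is a norm.

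Since $\theta\perp_Nu$ means $u\cdot m(\theta)=0$, (2) and the Birkhoff–James theorem show that $N$ is Euclidean. After a linear change of coordinates,

$$m(\theta)=\theta/|\theta|,\qquad V_\theta=\theta^\perp .$$

**Step 2: after a translation, $\tau$ is constant on the unit sphere.** Let $M(\theta)=\mathbb E[XX^\top h_\theta]$. This matrix is continuous in $\theta$. By independence,

$$\eta^\top M(\theta)\eta'=0\qquad\text{for all }\eta,\eta'\perp\theta. \tag{3}$$

We show that $G(\theta)=M(\theta)\theta$ is differentiable. Fix $\theta$, let $\delta=|\theta'-\theta|\to0$, and put

$$Z=(\theta\cdot X-\tau(\theta))(h_\theta-h_{\theta'})\ge0 .$$

Then $\mathbb EZ=\theta\cdot(m(\theta)-m(\theta'))=O(\delta^2)$. Where $Z\neq0$, exactly one of $T_\theta,T_{\theta'}$ occurs, so

$$Z\le\delta|X|+|\tau(\theta)-\tau(\theta')|\le\delta|X|+C .$$

For any $\varepsilon>0$, splitting at $|X|=\varepsilon/\delta$ gives

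$$\mathbb E[|X|Z]\le\frac\varepsilon\delta\,\mathbb EZ+\delta\Big(1+\frac C\varepsilon\Big)\mathbb E\big[|X|^2\mathbf 1\{|X|>\varepsilon/\delta\}\big].$$

Letting $\delta\to0$ and then $\varepsilon\to0$ shows that $\mathbb E[|X|Z]=o(\delta)$. Consequently

$$(M(\theta')-M(\theta))\theta=\tau(\theta)\,(m(\theta')-m(\theta))+o(\delta).$$

Adding $M(\theta')(\theta'-\theta)$, we find that $G$ has Jacobian

$$M(\theta)+\tau(\theta)P_\theta/|\theta|,$$

where $P_\theta$ is the orthogonal projection onto $\theta^\perp$. It follows that $q(\theta)=\frac12\theta\cdot G(\theta)$ has gradient $G$.

On the unit sphere, define $W(\theta)=G(\theta)-q(\theta)\theta$ and $r=\tau-q$. For $\eta\perp\theta$, (3) gives $M(\theta)\eta=(G(\theta)\cdot\eta)\theta$. Hence

$$\partial_\eta W=M\eta+\tau\eta-(G\cdot\eta)\theta-q\eta=r(\theta)\,\eta .$$

We now use the classical argument that a totally umbilic surface is a sphere. Fix a unit vector $a$. The function $a\cdot W$ has zero derivative along each level set of $a\cdot\theta$ on the sphere, and these sets are connected because $d\ge3$. So $a\cdot W(\theta)=w_a(a\cdot\theta)$ for some function $w_a$. Differentiating in the direction $a$ at any $\theta\perp a$ gives $r(\theta)=w_a'(0)$. Any two unit vectors are orthogonal to a common $a$, so $r$ is constant.

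Thus $W(\theta)=r\theta+x_0$ for some vector $x_0$. Taking the inner product with $\theta$ gives $q(\theta)=r+x_0\cdot\theta$, and so $\tau(\theta)=2r+x_0\cdot\theta$. Replace $X$ by $X-x_0$ and write $\tau_0=2r$. Then:

> **(P)** For every unit $\theta$, the event $\{\theta\cdot X\ge\tau_0\}$ has probability $\alpha$ and is independent of $P_\theta X$.

Here $\tau_0>0$, because $2\alpha<1$. Property (P) passes to orthogonal projections onto three-dimensional subspaces, and it suffices to show that these projections are Gaussian. So assume $d=3$.

**Step 3: the squared distance to any axis is exponential and independent of the position along it.** Fix a unit vector $u$, and put $U=u\cdot X$ and $R=|P_uX|$. Condition throughout this step on an event $B\in\sigma(U)$ of positive probability. By (P), for every orthonormal pair $\theta,\eta\in u^\perp$ and every measurable $k\ge0$,

$$\mathbb E\big[k((\eta\cdot X)^2)\,\mathbf 1\{\theta\cdot X\ge\tau_0\}\big]=\alpha\,\mathbb E\,k((\eta\cdot X)^2).$$

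Average over rotations of the pair. With $\omega$ a uniform angle independent of $R$, and $V=R^2\sin^2\omega$, we obtain

$$\tfrac12\,\mathbb E\big[k(V)\,\mathbf 1\{R^2-V\ge\tau_0^2\}\big]=\alpha\,\mathbb E\,k(V). \tag{4}$$

Given $R>0$, the variable $V$ has the arcsine density $1/(\pi\sqrt{v(R^2-v)})$ on $(0,R^2)$. For $s\ge0$, take

$$k(v)=\sqrt{v/(v-s)}\ \mathbf 1\{v>s\}.$$

If $R^2\le s$, then $k(V)=0$. Otherwise, multiplication by $k$ turns the density of $V$ into the arcsine density on $(s,R^2)$, under which $R^2-v$ has the law of $(R^2-s)\cos^2\omega$. Write $Q(s)=\mathbb P(R^2>s\mid B)$ and $J=\tau_0^2/\cos^2\omega$. Since $J$ has a density, (4) becomes

$$\mathbb E\,Q(s+J)=2\alpha\,Q(s)\qquad(s\ge0). \tag{5}$$

Taking $k\equiv1$ in (4) gives $\mathbb E\,Q(J)=2\alpha$, so $Q(0)=1$. By the Lau–Rao theorem and right continuity, $Q(s)=e^{-\kappa s}$, where $\kappa>0$ is the unique solution of $\mathbb Ee^{-\kappa J}=2\alpha$. This value depends on neither $B$ nor $u$. After rescaling $X$, we conclude that for every unit $u$,

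$$|X|^2=U^2+R^2,\qquad R^2\text{ is exponential with mean }2\text{ and independent of }U. \tag{6}$$

**Step 4: moments.** Applying (6) to two orthogonal axes shows that $X$ has all moments. Let $a_n(u)=\mathbb EU^n$. Expanding powers of (6) gives

$$\mathbb E|X|^{2j}=a_{2j}(u)+\sum_{i<j}c_{ij}\,a_{2i}(u),\qquad u\cdot\mathbb E\big[X|X|^{2j}\big]=a_{2j+1}(u)+\sum_{i<j}c_{ij}\,a_{2i+1}(u),$$

with constants $c_{ij}$ that do not depend on $u$. By induction, $a_{2j}$ is constant and $a_{2j+1}(u)=b_j\cdot u$ for some vector $b_j$. Hence, for all $\xi\in\mathbb R^3$,

$$\mathbb E(\xi\cdot X)^{2j}=a_{2j}|\xi|^{2j},\qquad\mathbb E(\xi\cdot X)^{2j+1}=(b_j\cdot\xi)|\xi|^{2j}.$$

For $j\ge1$, take Laplacians at $\xi=u$. By (6), the left side of degree $n$ gives

$$n(n-1)\,\mathbb E[U^{n-2}|X|^2]=n(n-1)(a_n+2a_{n-2}).$$

The right sides give $2j(2j+1)a_{2j}$ and $2j(2j+3)a_{2j+1}$. Therefore

$$a_{2j}=(2j-1)\,a_{2j-2},\qquad a_{2j+1}=(2j+1)\,a_{2j-1}.$$

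The even moments are those of the standard normal law, which is determined by its moments. So $|U|$ is half-normal, and

$$(2j+1)!!\,|a_1|=|a_{2j+1}|\le\mathbb E|U|^{2j+1}=\sqrt{2/\pi}\,(2j)!! .$$

Since $(2j+1)!!/(2j)!!\to\infty$, we get $a_1=0$, and all odd moments vanish. Thus $u\cdot X$ is standard normal for every unit $u$. $\square$

*Remark A.2.* For a Gaussian vector, (5) at $s=0$ is the formula of Craig (1991) for the normal tail. Turning a conditional property of a rotation-invariant law into a one-dimensional integral equation is in the spirit of Bryc (1988). Steps 1 and 2 are what permit averaging over rotations here, where no invariance is assumed.

## A.3. Opposite Guides

**Proposition A.3** (Both tails can beat the base rate). *If $X$ is not Gaussian, there are a direction $\theta$ and a linear oracle $(u,\psi)$ with $D(\theta)>0$ and $D(-\theta)>0$. The link $\psi$ can be taken smooth, with bounded and strictly positive derivative.*

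*Proof.* Suppose that no direction and oracle give both inequalities. Fix $\theta$. We show that $T_\theta$ is independent of $u\cdot X$ whenever $u\cdot m(\theta)=0$. Theorem 3.3 then gives a contradiction.

For each $u$, define two linear functionals on the Lipschitz functions $\chi:\mathbb R\to\mathbb R$ by

$$L_\pm^u(\chi)=\mathbb E[\chi(u\cdot X)h_{\pm\theta}].$$

We claim that

$$L_+^u(\chi)\,L_-^u(\chi)\le0\qquad\text{for nondecreasing }\chi. \tag{7}$$

If both factors were positive, truncating $\chi$ and rescaling it affinely would give a forbidden oracle. If both were negative, the same would apply to $s\mapsto-\chi(-s)$ with direction $-u$.

Two linear functionals whose product is nowhere positive are linearly dependent, since otherwise they jointly map onto $\mathbb R^2$. Applying this to (7) with $\chi=\mathrm{id}$, as $u$ varies, gives $m(-\theta)=-c\,m(\theta)$ for some $c>0$.

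Now suppose that $u_0\cdot m(\theta)=0$ but $u_0\cdot X$ is not independent of $T_\theta$. Choose a bounded 1-Lipschitz $\chi_0$ with $L_+^{u_0}(\chi_0)\ne0$. For $u$ near $u_0$, the number $L^u_+(\chi_0)$ stays away from zero, while $L_+^u(\mathrm{id})=u\cdot m(\theta)$ is small. So there is $\varepsilon\in[-\frac12,\frac12]$ such that $\psi_0=\mathrm{id}+\varepsilon\chi_0$ satisfies $L_+^u(\psi_0)=0$.

For every Lipschitz $\chi$, the function $\psi_0+t\chi$ is nondecreasing when $|t|$ is small. By (7),

$$t\,L_+^u(\chi)\,\big(L_-^u(\psi_0)+tL_-^u(\chi)\big)\le0 .$$

Taking $\chi=\chi_0$ and both signs of $t$ gives $L_-^u(\psi_0)=0$. Hence $L_+^u(\chi)L_-^u(\chi)\le0$ for *all* Lipschitz $\chi$, and $L_-^u$ is a multiple of $L_+^u$. If also $u\cdot m(\theta)\ne0$, evaluating at $\mathrm{id}$ shows that the multiple is $-c$.

Put $H=h_{-\theta}+c\,h_\theta$. We have shown that $\mathbb E[\chi(u\cdot X)H]=0$ for all Lipschitz $\chi$ and all $u$ in a nonempty open set. By truncation, the polynomial $u\mapsto\mathbb E[(u\cdot X)^2H]$ vanishes on that set, and hence everywhere. Also $\mathbb EH=0$ and $\mathbb E[XH]=0$. So $H$ is orthogonal to every polynomial of degree at most two in $Y=\theta\cdot X$.

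However, $H$ is a step function of $Y$ with three steps, so it changes sign at most twice. There is therefore a nonzero polynomial $\pi$ of degree at most two with $\pi(Y)H\ge0$ a.s. On the middle step, which has probability $1-2\alpha>0$, we have $H=-(1+c)\alpha\ne0$. Thus $\mathbb E[\pi(Y)H]>0$, a contradiction.

To smooth the link, convolve it with a narrow Gaussian density. The strict inequalities persist because $u\cdot X$ has no atoms. $\square$

*Remark A.4.* For a strictly increasing link, $D(-u)<0<D(u)$. In particular, the direction $\theta$ in Proposition A.3 is not a multiple of $u$.

## A.4. Proof of Theorem 3.1

(a) We may assume that $X$ is standard Gaussian and $|u|=1$. By rotation invariance, $A(\theta)$ depends only on the cosine $u\cdot\theta/|\theta|$. It is nondecreasing in this cosine by Lemma A.1, and it equals $\rho$ when the cosine is zero. So the smallest cosine $c$ among the $\theta_k$ is positive. The cone $\{\theta\ne0:u\cdot\theta\ge c|\theta|\}$ is convex, so it contains $\bar\theta$.

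(b) Take $\theta,u,\psi$ from Proposition A.3, and choose $\varepsilon>0$ with $D(\pm\theta-2\varepsilon u)>0$. Since $d\ge3$, we can choose a small $w\notin\operatorname{span}(\theta,u)$ such that $v(s,t)=s\theta+tu+w$ satisfies

$$D(v(\pm1,-2\varepsilon))>0>D(v(0,-\varepsilon)).$$

Let $\Gamma$ be the closure of the set where $D\circ v<0$ in the half-strip $\{|s|\le1,\ t\ge-2\varepsilon\}$. It is compact, because $v(s,t)/t\to u$ uniformly in $s$ as $t\to\infty$. It avoids the sides $|s|=1$ by Lemma A.1(iii).

Let $z_0=(s_0,t_0)$ maximize $t+\varepsilon s^2/2$ on $\Gamma$. The maximum is at least $-\varepsilon$, so $t_0\ge-3\varepsilon/2$ and $z_0$ is interior to the half-strip. Put $e=(1,-\varepsilon s_0)$. At $z_0\pm re$ the objective is larger by $\varepsilon r^2/2$. For small $r>0$, these two points are thus interior to the half-strip and outside $\Gamma$.

Choose $z$ with $D(v(z))<0$ so close to $z_0$ that the same is true of $z\pm re$. The directions $\theta_{1,2}=v(z\pm re)$ satisfy

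$$D(\theta_1)\ge0,\qquad D(\theta_2)\ge0,\qquad D\big((\theta_1+\theta_2)/2\big)<0 .$$

They can be made arbitrarily close to $\theta_0=v(z_0)\neq0$, which gives the correlation bound.

To make the first two inequalities strict, use the linear oracle

$$g_\zeta(x)=\psi\big(u\cdot x+\zeta(\theta_0\cdot x-\tau(\theta_0))\big).$$

The derivative of $D(\theta')$ with respect to $\zeta$ at $\zeta=0$ is

$$\mathbb E\big[\psi'(u\cdot X)\,(\theta_0\cdot X-\tau(\theta_0))\,h_{\theta'}\big].$$

This is continuous in $\theta'$ and positive at $\theta_0$. It is therefore positive at $\theta_1$ and $\theta_2$ when they are close enough to $\theta_0$. A small $\zeta>0$ then gives all three strict inequalities. $\square$

## A.5. Proof of Theorem 3.2

**Sufficiency.** For a guide with tail $T$,

$$0<A_k-\rho=(1-\alpha)\big(\mathbb E[g\mid T]-\mathbb E[g\mid T^c]\big)\le1-\alpha .$$

Hence $(1-\varphi_k)/\varphi_k\le(K-1)e^{\gamma(1-\alpha)}$, and the bound on $\lambda$ gives $\lambda\sqrt{\varphi_k(1-\varphi_k)}\le\varphi_k$.

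Raising the value of $f_k$ by $t>0$ raises $\bar f_\varphi$ by $t\varphi_k$. It raises the seminorm $\sigma_\varphi$ by at most $t\sqrt{\varphi_k(1-\varphi_k)}$. So $S$ is nondecreasing in the value of each guide.

Take $X$ standard Gaussian. As in Section A.4, $\theta_k\cdot u>0$ for every $k$. So $S$ is nondecreasing in $U=u\cdot X$ when $P_uX$ is held fixed. Since $P_uX$ is independent of $U$, the conditional probability of selection given $U$ is nondecreasing. Two nondecreasing functions of $U$ have nonnegative covariance, so the feasibility rate is at least $\rho$.

**A construction for necessity.** Let $\theta_1,\theta_2$ have concordances $A_1,A_2>\rho$. For $a_1,a_2,\varepsilon>0$, use one copy of $f_1(x)=\ell(\varepsilon a_1\theta_1\cdot x+1)$ and $K-1$ copies of $f_2(x)=\ell(\varepsilon a_2\theta_2\cdot x)$. The weight $w$ of $f_1$ does not depend on $a_1,a_2,\varepsilon$. With $s=\lambda\sqrt{w(1-w)}$,

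$$S=wf_1+(1-w)f_2-s|f_1-f_2| .$$

As $\varepsilon\to0$, for every $x$,

$$\frac{S(x)-S(0)}\varepsilon\to\big[(w-s)\ell'(1)a_1\theta_1+(1-w+s)\ell'(0)a_2\theta_2\big]\cdot x .$$

If the limiting direction is nonzero, the selected events converge in probability to its top-$\beta$ tail, by the argument for Lemma A.1(i). The sign of $w-s$ is that of $1-\Lambda$, where

$$\Lambda=\lambda^2\,\frac{1-w}w=\lambda^2(K-1)e^{\gamma(A_2-A_1)}.$$

By choosing $a_1,a_2$, we can thus obtain the limiting direction $\theta_1+\theta_2$ if $\Lambda<1$. If $\Lambda>1$, we can obtain $a\theta_2-\theta_1$ for any $a>0$.

**Non-Gaussian embeddings.** Take $\theta,u,\psi$ from Proposition A.3.

If $\lambda^2(K-1)>1$, put $\theta_1=\theta+tu$ and $\theta_2=\theta$. For small $t>0$, both concordances exceed $\rho$ and $\Lambda>1$. We obtain the direction $\theta_2-\theta_1=-tu$.

If $\lambda^2(K-1)\le1$, put $\theta_1=\theta$ and $\theta_2=-\theta-tu$. As $t$ runs from $0$ to $\infty$, the concordance $A_2$ moves continuously from above $\rho$ to $A(-u)<\rho$. Choose $t>0$ with $\rho<A_2<A_1$. Since $\gamma>0$, we have $\Lambda<1$, and we obtain the direction $\theta_1+\theta_2=-tu$.

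In both cases the limiting selection consists of the fraction $\beta$ of candidates with the smallest values of $g$. Its feasibility rate is the minimum possible, and it is below $\rho$ because $\psi$ is strictly increasing.

**Gaussian embeddings above the threshold.** Let $X$ be standard Gaussian and take the oracle $g(X)=\mathbf 1_{T_u}$, so that $\rho=\alpha$. Put $\theta_2=u$, which has $A_2=1$. Choose $\theta_1$ with a small positive cosine to $u$. Then $A_1>\alpha$, and $A_1$ can be made so close to $\alpha$ that $\Lambda>1$.

For small $a>0$, the direction $au-\theta_1$ has cosine in $(-1,0)$ with $u$. The conditional probability of its top-$\beta$ tail is strictly decreasing in $u\cdot X$, so its feasibility rate is below $\rho$. $\square$

## A.6. Proofs of the Corollaries

*Proof of Corollary 3.4.* By Theorem 3.3 at level $p$, there are a half-space $F$ of probability $p$ and a form $Y=\theta\cdot X$ that is uncorrelated with $\mathbf 1_F(X)$ but not independent of it. The function

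$$y\mapsto\mathbb E\big[(\mathbf 1_F(X)-p)\,\mathbf 1\{Y\ge y\}\big]$$

is continuous and not identically zero. Its integral is $\operatorname{Cov}(Y,\mathbf 1_F(X))=0$. So it has opposite signs at some $y_1<y_2$. Replacing $F$ by its complement if necessary makes it positive at $y_1$ and negative at $y_2$. $\square$

*Proof of Corollary 3.5.* Let $\mathcal L$ be the set of isotropic log-concave laws on $\mathbb R^3$. Their fourth moments are uniformly bounded, and their weak limits lie in $\mathcal L$ (Borell, 1974). Weak convergence of log-concave densities to a density implies convergence in total variation (Cule & Samworth, 2010, Proposition 2). So $\mathcal L$ is compact in total variation.

If two laws are within $\varepsilon$ in total variation, their base rates differ by at most $\varepsilon$. Their concordances differ by at most $2\varepsilon/\alpha$, because their two tails in a given direction are nested half-spaces. Hence $\Delta$ is continuous on $\mathcal L$, as is $d_G$.

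By Theorem 3.1 and the Cramér–Wold theorem, each of these functions vanishes exactly at the standard Gaussian. By compactness, for every $\varepsilon>0$ there is $\delta>0$ such that, on $\mathcal L$, either function being below $\delta$ forces the other below $\varepsilon$.

The directions $\theta_1,\theta_2,u$ span at most three dimensions. Thus $\Delta(X_n)$ and $d_G(X_n)$ are the suprema of the same quantities over the three-dimensional orthogonal projections of $X_n$. All of these projections lie in $\mathcal L$, which proves the claim. $\square$
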